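# Simpler Proofs for Vertex Splitting and Exact Shrinking in the Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give simpler proofs of the two structural results with which Althaus, Polzin and Vahdati Daneshmand justify their techniques for improving lower bounds for the Steiner problem. The termination of repeated splitting of non-terminals of in-degree greater than 1 follows from one invariant on arcs. Their five exact shrinking rules follow from one construction, and two of the rules hold under weaker assumptions.

**Keywords**

Steiner problem; Vertex Splitting; Local Cuts; Shrinking

## 1 Introduction

Exact algorithms for the Steiner tree problem depend on the quality of their linear programming bounds. Althaus, Polzin and Vahdati Daneshmand [1] introduced two techniques for strengthening the directed cut relaxation and used them to solve very large instances. Their report does not single out one statement as its main theorem. Each technique rests on one structural result, and we prove both in full, without using any lemma of [1].

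In Section 2, we fix the notation. The two results are then treated independently:

- In Section 3, we show that vertex splitting preserves the optimum, and that repeated splitting of non-terminals of in-degree greater than 1 stops (Lemmas 1 and 5 of [1]). The short correctness argument is essentially that of [1], and so is the idea of measuring progress by a growing suffix.

  The suffix used in [1] is defined globally and can change at vertices that are not being split. Controlling it takes three auxiliary lemmas, a distinction between valid and invalid vertices, and the correctness result. We instead give each vertex a name that never changes, and check one condition on arcs. Naming a vertex by its recent history is familiar from higher block presentations in symbolic dynamics [8].

- In Section 4, we prove the five exact shrinking rules (Lemma 6 of [1]). They serve the local cuts method of Applegate, Bixby, Chvátal and Cook [2], and the shrinking operation is that of Chopra and Rao [3].

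  The proof in [1] reduces to rational points and builds a separate family of trees for each rule. We lift a random tree from the shrunken graph once, for all rules, and then repair it inside the shrunken set. For two rules the repair is a single edge. For the other three it comes from the second shrunken graph, by one common argument.

  Distributing an edge in proportion to the values of its preimages, and matching trees by the edge they use in a tight cut, both occur in [1]. Such matching is classical: see Cornuéjols, Naddef and Pulleyblank [5], Margot's composition theory as presented in [4], and the discussion in [7]. Our contribution here is the common construction, which makes the separate families unnecessary.

The separation algorithm of [1] and its use with the directed formulation are not treated here.

## 2 Definitions

An instance $S$ of the Steiner problem consists of a connected graph $G=(V,E)$ and a nonempty set $R\subseteq V$ of *terminals*. A *Steiner tree* is a tree in $G$ that contains $R$. The set of edges with exactly one end in $W\subseteq V$ is $\delta(W)$, and an edge is *inside* $W$ if both of its ends are in $W$. For $x\in\mathbb R^E$ and $B\subseteq E$, we put $x(B)=\sum_{e\in B}x_e$. Non-edges have value 0.

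Let $Q(S)$ be the set of vectors that are componentwise at least some convex combination of incidence vectors of Steiner trees. This polyhedron is called $\mathrm{conv}(\mathcal{SG}(S))$ in [1].

In the directed version, we have a loopless network $G_0=(V,A,c)$ with $c\ge0$ and a root $z_1\in R$ from which all vertices are reachable. A *Steiner arborescence* is an arborescence with root $z_1$ that contains $R$. As in [1], no arc enters $z_1$ and no arc leaves another terminal. This is arranged by attaching copies of the terminals with arcs of cost 0.

## 3 Graph Transformation: Vertex Splitting

Every vertex $u$ of the current network is a copy of a vertex $orig[u]$ of $G_0$. At the start, the current network is $G_0$ and $orig[u]=u$.

The *trace* of a walk is the word obtained by applying $orig$ to its vertices. Let $P(u)$ be the longest common suffix of the traces of all walks from $z_1$ to $u$. (The proofs are unchanged if only simple paths are admitted here.) We write $\cdot$ for concatenation. The operation of [1] is the following, with $P$ taken before the split.

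*SPLIT-VERTEX*$(v)$, for a non-terminal $v$:

1. For each arc $[u,v]$ such that no vertex is repeated in $P(u)\cdot orig[v]$:
   - create a vertex $v^u$ with $orig[v^u]=orig[v]$, and an arc $[u,v^u]$ of cost $c(u,v)$;
   - for each arc $[v,y]$ such that $orig[y]$ does not occur in $P(u)$, create an arc $[v^u,y]$ of cost $c(v,y)$.
2. Remove $v$, and then all vertices that cannot be reached from $z_1$.

This operation creates no loops, no arcs entering $z_1$, and no arcs leaving other terminals.

### 3.1 Correctness

**Theorem 1** *After any finite sequence of splits, every Steiner arborescence of $G_0$ has a copy of the same cost in the current network. Conversely, every Steiner arborescence of the current network yields one of $G_0$ of no greater cost. In particular, the optimal values are equal.*

**Proof** By a copy of $T$ we mean a subgraph that $orig$ maps isomorphically onto $T$. Every arc has the cost of its image, so a copy has the cost of $T$.

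Suppose that $T$ has a copy before $v$ is split. If the copy contains $v$, let $u$ be the parent of $v$ in it. Then $P(u)$ is a suffix of the trace of the tree path to $u$. This trace has no repetition, and it contains neither $orig[v]$ nor $orig[y]$ for any child $y$ of $v$. So Step 1 creates $v^u$ and its arcs to these children, and we replace $v$ by $v^u$. In either case we have a copy that avoids $v$. Its vertices are reachable from $z_1$, so it survives Step 2.

Conversely, $orig$ maps a Steiner arborescence of the current network to a subgraph of $G_0$ in which all terminals are reachable from $z_1$. This subgraph contains a Steiner arborescence, whose cost is no greater because $c\ge0$. ∎

### 3.2 Termination

**Theorem 2** *Starting from $G_0$, every sequence of splits of non-terminals of in-degree greater than 1 is finite. When no such vertex is left, every non-terminal has in-degree 1 and is reached from $z_1$ by exactly one path.*

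**Proof** We give each vertex a word as its permanent name. A vertex $u$ of $G_0$ has the one-letter name $N(u)=u$, and a new vertex has the name
$$N(v^u)=N(u)\cdot orig[v].$$
We claim that the following always holds.

> (I) For every arc $[u,y]$, the name $N(y)$ is a suffix of $N(u)\cdot orig[y]$. It is a proper suffix unless $[u,y]$ is the only arc entering $y$.

This is clear in $G_0$. Suppose that (I) holds and that we split $v$. As $v$ has in-degree greater than 1, (I) shows that
$$N(v)\text{ is a proper suffix of }N(v^u)\text{ for every new vertex }v^u.\tag{1}$$
After the split there are three kinds of arcs.

- For $[u,v^u]$, the two words in (I) are equal, and no other arc enters $v^u$.
- For $[v^u,y]$, the name $N(y)$ is a suffix of $N(v)\cdot orig[y]$, which by (1) is a proper suffix of $N(v^u)\cdot orig[y]$.
- For an old arc $[u,y]$, the names are unchanged. If it was the only arc entering $y$, it still is, since only out-neighbors of $v$ gain arcs.

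Thus (I) is preserved.

By (I) and induction along the walk, the trace of every walk from $z_1$ to $u$ ends with $N(u)$. Hence $N(u)$ is a suffix of $P(u)$, and the test in Step 1 guarantees that $N(v^u)$ has no repetition. So every name has at most $|V|$ letters.

By (1), a split replaces a vertex by finitely many vertices with longer names. Each vertex of $G_0$ therefore has fewer than $|V|$ generations of descendants, each of them finite. Since a vertex is split at most once, the sequence is finite.

At the end, every non-terminal is reachable and so has in-degree exactly 1. A walk from $z_1$ to a non-terminal visits no further terminal, so it is uniquely determined when read backwards. ∎

## 4 Local Cuts: Exact Shrinking

*Shrinking* a nonempty set $W\subseteq V$ identifies its vertices to one vertex $\langle W\rangle$, discards the edges inside $W$, and merges parallel edges. The vertex $\langle W\rangle$ is a terminal exactly if $W$ contains a terminal. We call the resulting instance $S^W$. The vector $x^W$ gives each edge of $S^W$ the total $x$-value of its preimages.

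Throughout this section, $x\in\mathbb R^E$ is nonnegative.

### 4.1 Lifting and Patching

A random edge set $F$ is *$x$-bounded* if $\Pr[e\in F]\le x_e$ for all $e\in E$. We discard outcomes of probability 0, so such a set never contains an edge of value 0.

A convex combination is a probability distribution. Hence $x\in Q(S)$ if and only if there is an $x$-bounded random Steiner tree. It is enough to find an $x$-bounded random edge set that always connects the terminals, since we can select a Steiner tree in each outcome.

A *$W$-lift* is an $x$-bounded random edge set, with no edge inside $W$, that shrinking $W$ always maps one-to-one onto the edges of a Steiner tree of $S^W$.

**Lemma 1** *If $x\in Q(S)$, then $x^W\in Q(S^W)$. If $x^W\in Q(S^W)$, then a $W$-lift exists.*

**Proof** The image of an $x$-bounded random Steiner tree connects the terminals of $S^W$, and it is $x^W$-bounded by the union bound.

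For the second claim, draw an $x^W$-bounded Steiner tree. Replace each of its edges $f$ by one preimage, taking $e$ with probability $x_e/x^W_f$. Then $e$ is used with probability at most $x_e$. ∎

The *ports* of a $W$-lift $F$ are the vertices of $W$ that are terminals or ends of edges of $F$. A *patch* for $F$ is an $x$-bounded random set $H$ of edges inside $W$, drawn jointly with $F$, that always connects the ports to each other.

**Lemma 2** *If some $W$-lift has a patch, then $x\in Q(S)$.*

**Proof** The set $F\cup H$ is $x$-bounded, because $H$ uses only edges inside $W$ and $F$ uses none.

For two terminals, take the path between their images in the tree given by $F$. In $G$ it becomes a path between the two terminals with at most one gap, at the place where it visits $\langle W\rangle$. Both sides of the gap are ports, so $H$ closes it. ∎

### 4.2 The Five Rules

**Theorem 3** *Let $x\ge0$.*

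*(a) Let $W=\{a,b\}$ for distinct vertices $a,b$. Then $x\in Q(S)\Leftrightarrow x^W\in Q(S^W)$ in each of these cases:*

- *Rule 1 (edge of value 1): $x_{(a,b)}\ge1$.*
- *Rule 2 (dominant edge at a non-terminal): $a\notin R$ and $x_{(a,b)}\ge x(\delta(a))-x_{(a,b)}$.*

*(b) Let $U,W\subseteq V$ each contain a terminal. Then $x\in Q(S)\Leftrightarrow x^U\in Q(S^U)\wedge x^W\in Q(S^W)$ in each of these cases:*

- *Rule 3 (cut of value 1): $U=V\setminus W$ and $x(\delta(W))=1$.*
- *Rule 4 (biconnected components): $U\cup W=V$, $|U\cap W|=1$, and all edges between $U\setminus W$ and $W\setminus U$ have value 0.*
- *Rule 5 (triconnected components): $U\cup W=V\setminus\{a\}$ for a terminal $a$ with $x(\delta(a))=1$, $|U\cap W|=1$, and all edges between $U\setminus W$ and $W\setminus U$ have value 0.*

These rules contain the five parts of Lemma 6 of [1], in the same order. Part 2 there is the case in which $a$ has at most two edges of positive value and $(a,b)$ has the largest value. In parts 3 and 4, the assumption $\emptyset\ne R\cap W\ne R$ puts a terminal in both $U$ and $W$. Part 5 requires the common vertex of $U$ and $W$ to be a terminal, which does the same.

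**Proof** Lemma 1 gives all forward implications. For the reverse implications it gives a $W$-lift $F$, and by Lemma 2 we only have to find a patch.

(a) Let $H=\{(a,b)\}$ if $a$ is a port, and $H=\emptyset$ otherwise. This connects the ports. Under Rule 1, $H$ is trivially $x$-bounded. Under Rule 2, $a$ is a port only if $F$ contains an edge at $a$. This has probability at most $x(\delta(a))-x_{(a,b)}\le x_{(a,b)}$.

(b) Lemma 1 also gives a $U$-lift $F'$. Let $D$ be $\delta(W)$, $\emptyset$ or $\delta(a)$ under Rule 3, 4 or 5, respectively. Every edge of positive value is inside $U$, inside $W$, or in $D$. We draw the two lifts so that $F\cap D=F'\cap D$, and take
$$H=F'\setminus D.$$

*Drawing the lifts.* Under Rule 4, we draw them independently. Under Rules 3 and 5, $D$ consists exactly of the edges that become incident with a terminal $s$ of $S^U$, namely $s=\langle U\rangle$ or $s=a$, respectively. No vertex of $W$ is mapped to $s$, and $W$ contains a terminal, so $S^U$ has a second terminal. Hence $|F'\cap D|\ge1$ always, while the expected value of $|F'\cap D|$ is at most $x(D)=1$.

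It follows that $F'$ always contains exactly one edge of $D$, and that this edge is $e$ with probability exactly $x_e$. By symmetry in $U$ and $W$, the same is true of $F$. So we first draw $e\in D$ with probability $x_e$, and then draw $F$ and $F'$, each conditioned on containing $e$. Both lifts keep their distributions.

*Checking the patch.* The set $H$ is $x$-bounded, and its edges are inside $W$. Let $T'$ be the Steiner tree of $S^U$ given by $F'$. The image of every port of $F$ lies on $T'$, since a port is one of the following:

- a terminal, whose image is a terminal;
- an end of an edge in $F\cap D=F'\cap D$;
- an end of an edge inside $U$, in which case its image is the terminal $\langle U\rangle$.

Consider the path in $T'$ between the images of two ports. Under Rules 3 and 5, the one edge coming from $D$ leads to the leaf $s$, which is not the image of a port. So under all three rules the path uses only images of edges of $H$. As $|U\cap W|\le1$, shrinking $U$ identifies no two vertices of $W$. These edges of $H$ therefore form a path in $G$ between the two ports, and $H$ is a patch. ∎

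## 5 Concluding Remarks

The termination proof does not use the correctness of splitting, and it needs no information on how $P$ changes during the process. It shows that the process is finite, but not that the final network is small.

In the shrinking proof, the degree of the non-terminal in Rule 2 plays no role, and the common vertex in Rule 5 need not be a terminal. We have not tested whether these wider rules are useful in computations. The question raised in [1], whether splitting with multiple roots always closes the integrality gap, is not addressed by our arguments.
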